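# Learning the Optimal Policy for Adversarial MDPs with Unknown Transitions, No Resets and No Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial Markov decision processes (MDPs) model systems whose dynamics are fixed but whose costs change unpredictably. Existing √T regret guarantees rely on a known transition kernel, on periodic resets, or on rapid mixing. We show that under full-information feedback all three can be dropped together. Consider an unknown communicating MDP with $S$ states, $A$ actions, diameter at most $D$, and one state where the learner can wait. Our algorithm, B-SHADOW, has regret $\tilde O(D^2S\sqrt{AT})$ on a single trajectory, which is optimal in $T$ up to logarithms. The result extends to history-dependent comparators and to model classes of bounded eluder-type dimension. The algorithm simulates many runs of every policy under every model, follows one run at a time, and rarely changes its choice. The simulations are exact under a Bayesian mixture of the models, and a change of measure carries the guarantee over to the true model. We also prove that bounded diameter alone permits linear regret, even with a known kernel.

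## 1 Introduction

Routers, caches and inventory systems run without interruption, and each decision changes the state in which the next one is made. Their dynamics are often stable but unknown, while prices and demand may follow no statistical law. The adversarial MDP describes this situation: the transition kernel is fixed and the losses are arbitrary.

The classical theory assumes a known kernel under which every policy mixes rapidly [2], [3]. This excludes even a system that can stay in one of two configurations. Chandrasekaran and Tewari [5] obtained √T regret without mixing, for communicating MDPs with a waiting state, but their learner must know the kernel. Whether that rate survives when the kernel must be learned has, to our knowledge, remained open.

Three difficulties arise. **First**, changing policy is expensive, because the learner must travel to where the new policy would have been. **Second**, model errors persist. If two states leak into each other at rate $\epsilon$, then $T$ samples determine their occupancies only to accuracy about $(\epsilon T)^{-1/2}$. Charging this error at every step costs $\sqrt{T/\epsilon}$. **Third**, algorithms that rarely switch need losses that are independent of their own randomness, whereas the data used to learn the kernel depend on the learner's choices.

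We start from the design of Huang, Zhang and Xu [1] for path selection in edge inference. They separate an adversarial choice, which is costly to change and is made in blocks, from a stationary parameter, which is learned with confidence sets in every round. Here the costly choice is which simulated trajectory to follow, and the stationary parameter is the kernel. Our contributions are as follows.

- We identify a recovery condition that covers communicating MDPs with a waiting state. We show that it cannot be replaced by a bound on the diameter.
- We give a coupling that lets the real system follow a simulated trajectory. A model error then causes only an occasional separation, however slowly the policy mixes.
- We prove $\tilde O(\sqrt T)$ regret for B-SHADOW against any finite class of policies.
- We derive explicit bounds for tabular MDPs, switching comparators and linear mixture MDPs.

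These results concern regret only. The algorithm enumerates policies and models, so it is not computationally efficient.

**Table I. Comparison of settings**

| | [2], [3] | [8]–[11] | [13], [14] | [5] | [6] | This paper |
|---|---|---|---|---|---|---|
| Losses | adversarial | adversarial | stationary | adversarial | adversarial | adversarial |
| Kernel | known | unknown | unknown | known | known | unknown |
| Needs resets | no | yes | no | no | no | no |
| Needs mixing | yes | no | no | no | no | no |
| Rate $\sqrt T$ | yes | yes | yes | yes | no (bandit feedback) | yes |

## 2 Related Work

**Adversarial MDPs.** The closest work is [5], which treats policies as experts and catches up with the chosen policy after each switch. Policies were also used as rarely switched experts in [4], under mixing. Dai, Luo and Chen [6] extend the communicating setting to bandit feedback, again with a known kernel. With that feedback the regret is $\tilde\Omega(T^{2/3})$ [7], so full information is needed for our rate.

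Unknown kernels are well understood in episodic problems [8], [9], with sharp recent bounds in [10], [11]. General model classes are treated in [12], which aggregates over pairs of policies and models. In these works a reset erases past model errors. Without resets, unknown kernels are well understood for stationary rewards [13], [14].

**Online Learning with Switching Costs.** We borrow the overall decomposition from [1], where a parameter error affects only the current round. Our selection rule is follow-the-perturbed-leader [15]. Restarting it when a switching budget runs out is due to Altschuler and Talwar [16].

**Simulation and Model Learning.** Evaluating policies on fixed simulated runs recalls PEGASUS [17]. Our change of measure is analogous to the description-length argument of adaptive data analysis [18]. The confidence sets use standard ideas: mixture prediction [21], eluder dimension [19] and rare updates [13], [20].

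## 3 System Model

### 3.1 Problem Formulation

The state and action sets are finite, with sizes $S$ and $A$. The initial state $s_1$ and the horizon $T\ge2$ are known. An adversary fixes loss functions $\ell_1,\dots,\ell_T$, with values in $[0,1]$, before play begins. At step $t$ the learner chooses $a_t$ and pays $\ell_t(x_t)$, where $x_t=(s_t,a_t)$. It then observes the whole function $\ell_t$ and the state $s_{t+1}\sim P(\cdot|x_t)$.

The kernel $P$ is an unknown member of a known finite class $\mathcal P$. Section 6 handles infinite classes by discretization. We write $\|\mu-\nu\|\in[0,1]$ for total variation distance, and
$$\Delta(Q,Q';x)=\|Q(\cdot|x)-Q'(\cdot|x)\|.$$

A *policy* maps a history of states and actions to a distribution over actions. Let $\Pi$ be a known finite set of policies. Let $V(\pi)$ be the expected total loss of $\pi$, run from $s_1$ under $P$.

We divide time into $n=\lfloor T/L\rfloor$ blocks of length $L\le T$. A *block path* consists of a block's $L$ state-action pairs and its end state. A *controller* $\sigma$ is a policy for one block, with a given start state. Its block path has law $Q^\sigma$ under kernel $Q$.

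**Assumption 1 (Recovery).** There are known $L$ and $p\in(0,1]$ with the following property. Take any $Q\in\mathcal P$, any $\pi\in\Pi$, any history ending at a block boundary, and any state $s$. Then some controller started at $s$ has an end-state law under $Q$ within distance $1-p$ of the end-state law of the next block of $\pi$ under $Q$.

We call $H=L/p$ the *recovery time*. The assumption only asks that the learner can catch up with a policy. The policy itself need not mix.

**Objective.** The learner aims to minimize
$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\ell_t(x_t)-\min_{\pi\in\Pi}V(\pi).$$

## 4 Structural Results on Recovery

We first study what can be done with a given kernel. Its *diameter* is the largest, over pairs of states, of the least expected travel time from one to the other. A *waiting state* has an action that keeps the system there with probability one.

**Proposition 1.** Suppose every kernel in $\mathcal P$ has diameter at most an integer $D$.

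1. If each kernel has a waiting state, Assumption 1 holds for every $\Pi$ with $L=4D$ and $p=1/(8D)$.
2. If all states are waiting states, it holds with $L=2D$ and $p=1/2$.

*Proof.* It suffices to find, for each state $y$, a controller that ends at $y$ with probability at least $p$. Indeed, we can then draw $y$ from the end-state law $\lambda$ of $\pi$ and run the corresponding controller. This mixture is again a controller, and its end-state law is at least $p\lambda$ pointwise.

By Markov's inequality, any state can be reached within $2D$ steps with probability at least $1/2$. In case 2, travel to $y$ and wait.

In case 1, travel to the waiting state, which succeeds within $2D$ steps with probability at least $1/2$. From there, some $i\le2D$ is the exact travel time to $y$ with probability at least $1/(4D)$. Wait until $i$ steps remain, and then depart. ∎

Our second result shows that a condition of this kind is needed.

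**Proposition 2.** For every $T$ divisible by 20, there is a known MDP with two states, two actions and diameter one in which every learner can be forced to have regret at least $T/110$ against stationary deterministic policies.

*Proof.* The states are $0$ and $1$, with $s_1=0$. Action $a$ always flips the state. Action $b$ flips it with probability $1-1/T$. Define the phase as $s_t+t-1 \bmod 2$. It never changes under $a$, and it changes with probability $1/T$ per step under $b$.

For $i\in\{0,1\}$, loss sequence $i$ charges one for being in phase $i$ during the last $M=T/20$ steps, and nothing otherwise. The learner's phase on entering those steps has the same law under both sequences. It then stays unchanged with conditional probability at least $0.95$. The learner's two expected losses therefore sum to at least $0.95M$.

Under sequence 1, always playing $a$ costs zero. Under sequence 0, always playing $b$ costs at most $M(1+e^{-1.9})/2\le0.575M$. One of the two regrets is thus at least $0.1875M>T/110$. ∎

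Our third result turns a real block into a simulated one. We call the real system and a simulated history *aligned* if their current states agree.

**Proposition 3.** Fix $Q\in\mathcal P$, a policy $\pi\in\Pi$, a simulated history ending at a block boundary, and a real state. There is a controller $\sigma$ with the following property. For every law $\mu$ on its block paths, there is a randomized map $\xi\mapsto\zeta$ such that:

1. If $\xi\sim\mu$, then $\zeta$ has exactly the law of the next block of $\pi$ under $Q$.
2. Let $\xi\sim\nu$ and $\epsilon=\|\nu-\mu\|+\|\mu-Q^\sigma\|$. In the aligned case, $\Pr(\zeta\ne\xi)\le\epsilon$. Otherwise, the end states of $\zeta$ and $\xi$ differ with probability at most $1-p+\epsilon$.

*Proof.* In the aligned case, let $\sigma$ continue $\pi$ from the simulated history. Otherwise, take $\sigma$ from Assumption 1. Draw $\xi'$ given $\xi$ from a maximal coupling of $\mu$ and $Q^\sigma$.

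In the aligned case, set $\zeta=\xi'$. Otherwise, couple $Q^\sigma$ with the next block of $\pi$ so that the end states agree with probability at least $p$, and draw $\zeta$ given $\xi'$ from that coupling.

If $\xi\sim\mu$, then $\xi'\sim Q^\sigma$ and $\Pr(\xi'\ne\xi)=\|\mu-Q^\sigma\|$. This proves claim 1, and claim 2 for $\nu=\mu$. Replacing the input law by $\nu$ changes any probability by at most $\|\nu-\mu\|$. ∎

## 5 Learning Under Unknown Transitions

### 5.1 Simulated Trajectories as Experts with Switching Cost

Set
$$\Lambda=\log(|\mathcal P|T),\qquad \beta=\log|\mathcal P|+2\log T,\qquad N=\lceil(T+1)\Lambda\rceil.$$

**Shadows.** A *shadow* $e=(\pi,Q,i)\in\mathcal E=\Pi\times\mathcal P\times\{1,\dots,N\}$ is a simulated run of $\pi$ under $Q$, started at $s_1$. Let $c_k(e)\in[0,1]$ be its realized loss in block $k$, divided by $L$. Write $c_{<k}(e)=\sum_{j<k}c_j(e)$. The learner can compute these numbers because it observes each $\ell_t$.

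We compete with realized runs rather than with expected losses. This avoids any need for a run to concentrate around its mean.

**Prediction.** Let $\rho_t(Q)\propto\prod_{u<t}Q(s_{u+1}|x_u)$ be the posterior under the uniform prior on $\mathcal P$. Define
$$\bar P_t=\sum_Q\rho_t(Q)\,Q,\qquad \mathrm{err}_t(Q)=\sum_{u<t}\Delta(Q,\bar P_u;x_u)^2.$$
Conditional distributions on events of probability zero may be defined arbitrarily.

**Screening.** A *screening rule* maintains nonempty sets $\mathcal P=\mathcal Q_1\supseteq\mathcal Q_2\supseteq\cdots$, where $\mathcal Q_t$ depends on the real history up to $s_t$. Each change of the set is a *purge*. The rule is *$(K,B)$-accurate* if, however actions are chosen, the following hold with probability at least $1-1/T$:

- the true kernel is never removed;
- there are at most $K$ purges;
- $\sum_t\max_{Q\in\mathcal Q_t}\Delta(P,Q;x_t)\le B$.

We may assume $K\le T$. We use two rules, each of which skips any purge that would empty the set.

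*General rule.* When some remaining model has $\mathrm{err}>2\beta$, remove all models with $\mathrm{err}>\beta$.

*Tabular rule.* Let $\kappa=S+\log(SAT^2)$. When the number $i$ of transitions observed from a pair $x$ reaches a power of two, remove every $Q$ for which $Q(\cdot|x)$ is farther than $\sqrt{\kappa/i}$ from their empirical law.

The general rule is analyzed with an eluder-type parameter. We say that $\mathcal P$ has *dimension* $d\ge1$ if, for all $b\ge1$, all $P\in\mathcal P$ and all sequences $(Q_t,x_t)$ of length at most $T$ with $Q_t\in\mathcal P$,
$$\sum_{u<t}\Delta(Q_t,P;x_u)^2\le b\ \text{ for all }t\quad\Longrightarrow\quad\sum_t\Delta(Q_t,P;x_t)^2\le db. \tag{1}$$

### 5.2 B-SHADOW Algorithm

Given a $(K,B)$-accurate rule, set
$$\Psi=K+\Lambda+p\log|\Pi|,\qquad \eta=\min\{1/2,\sqrt{\Psi/n}\},\qquad m=\lceil1/\eta\rceil.$$
Consecutive blocks are grouped into epochs, and block 1 opens the first epoch.

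> **Algorithm 1: B-SHADOW.** For $k=1,\dots,n$:
>
> 1. Draw independent standard Gumbel variables $G^k(e)$ for $e\in\mathcal E$. If block $k$ opens an epoch, set $G=G^k$ and let $C$ be the set of shadows whose models have not been removed.
> 2. Follow $e_k=\arg\max_{e\in C}\{G(e)-\eta c_{<k}(e)\}$.
> 3. Let $\sigma_k$ be the controller of Proposition 3 for $e_k$. Set $\mu_k=\sum_Q\rho(Q)Q^{\sigma_k}$, where $\rho$ is the current posterior.
> 4. Run $\sigma_k$ on the real system. Update the posterior and apply the screening rule after each step.
> 5. Extend $e_k$ by applying the map of Proposition 3, with $\mu=\mu_k$, to the real block path. Extend every other shadow independently, using its own policy and model.
> 6. Compute $c_k$ and reevaluate the maximizer in line 2 with $c_{<k+1}$. Close the epoch if the maximizer has now changed $m$ times in this epoch, or if a purge occurred in this block.
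>
> Play arbitrarily after block $n$.

**Shadow Selection.** The perturbation is fixed within an epoch, so the leader seldom changes. A new epoch redraws the perturbation but keeps the cumulative losses. Hence $\log|\mathcal E|$ is paid only once.

**Action Selection.** When aligned with its shadow, the learner plays the shadow's policy. Otherwise it tries to catch up by the end of the block.

**Variable Update.** Every real transition updates the posterior and the screening rule, including transitions made while catching up. Shadows of removed models are still simulated, but are not chosen again.

### 5.3 Regret Analysis

We begin with two lemmas on learning the kernel. All remaining proofs are in the appendix, except those in Section 6.

**Lemma 1.** With probability at least $1-1/T$, $\sum_t\Delta(P,\bar P_t;x_t)^2\le\beta$.

**Lemma 2.** If $\mathcal P$ has dimension $d$, the general rule is $(14d,\sqrt{6d\beta T})$-accurate. For any $\mathcal P$, the tabular rule is $(SA(1+\log_2T),\,7\sqrt{\kappa SAT})$-accurate.

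The next lemma is the central step. Let $\mathbb P_Q$ be the law of the whole interaction, including all simulations, when the real kernel is $Q$. Let
$$\bar{\mathbb P}=\frac1{|\mathcal P|}\sum_{Q\in\mathcal P}\mathbb P_Q.$$
Let $\mathcal F_k$ contain everything generated before line 1 of block $k$, and let $Z$ denote all shadow trajectories over all $n$ blocks.

**Lemma 3.** Under $\bar{\mathbb P}$, the shadows are independent runs of their policies under their models, and each $G^k$ is independent of $(\mathcal F_k,Z)$. Moreover, an event of $\bar{\mathbb P}$-probability at most $e^{-\Lambda}$ has $\mathbb P_P$-probability at most $1/T$.

Under the true kernel the shadows are biased, and they depend on the learner's choices. Lemma 3 lets us ignore both effects, provided that our guarantees hold with exponentially high probability.

**Lemma 4.** Fix a best policy $\pi^*$. Let $J$ be the number of epochs and $K'$ the number of purges. With $\mathbb P_P$-probability at least $1-3/T$, the following hold.

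1. Some shadow $(\pi^*,P,i)$ has total loss at most $V(\pi^*)+1$.
2. $J\le12\eta^2n+3K'+3\Lambda+3$.
3. Every $e$ in the last epoch's set $C$ satisfies
$$\sum_{k=1}^n\big(c_k(e_k)-c_k(e)\big)\le\frac{\log|\mathcal E|+J\big(2+\log(4n+4)\big)+4\Lambda}{\eta}.$$

We can now state the main result.

**Theorem 1.** Under Assumption 1, B-SHADOW with a $(K,B)$-accurate screening rule satisfies
$$\mathrm{Regret}(T)=O\Big(\log T\Big[\sqrt{HT\log|\Pi|}+H\sqrt{(K+\Lambda)T}\Big]+HB\Big),$$
with a universal constant. In particular, if $\mathcal P$ has dimension $d$, then
$$\mathrm{Regret}(T)=O\Big(\log T\Big[\sqrt{HT\log|\Pi|}+H\sqrt{dT\log(|\mathcal P|T)}\Big]\Big).$$

The first term is the usual cost of competing with $|\Pi|$ experts at switching cost $H$. The second is the cost of learning the kernel, and it does not depend on $\Pi$. Neither term involves a mixing time or a minimum visitation probability. A single-state MDP already forces regret $\Omega(\sqrt T)$ [22], so the exponent of $T$ is optimal.

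## 6 Results for Specific Models

### 6.1 Discretization

Given an infinite class satisfying Assumption 1, choose a finite subclass $\mathcal P$ such that every kernel $P$ has a representative $P'\in\mathcal P$ with $\max_x\Delta(P,P';x)\le T^{-2}$. Replacing $P$ by $P'$ changes the law of any $T$-step interaction by at most $1/T$ in total variation. It therefore changes the regret by at most 2, and Theorem 1 applies.

### 6.2 Tabular MDPs

**Corollary 1.** Suppose the unknown kernel has a waiting state and diameter at most a known integer $D$. Against stationary deterministic policies,
$$\mathrm{Regret}(T)=\tilde O\big(D^2S\sqrt{AT}\big).$$
If all states are known to be waiting states, the bound is $\tilde O(DS\sqrt{AT})$. Against policies that switch among stationary deterministic policies at most $M$ times, at fixed times, the first bound becomes
$$\tilde O\big(D\sqrt{(M+1)ST}+D^2S\sqrt{AT}\big).$$

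*Proof.* The bounds are trivial if $T<4D$. Otherwise, partition the admissible kernels by a coordinate grid of side $1/(ST^2)$, and keep one kernel from each nonempty cell. Then $\log|\mathcal P|\le S^2A\log(1+ST^2)$. Proposition 1 gives $H=32D^2$ in the first case and $H=4D$ in the second. Apply Theorem 1 with the tabular rule and $\log|\Pi|\le(M+1)(S\log A+\log T)$. ∎

The learner need not know which state is the waiting state. The second bound matches, up to logarithms, the bound of UCRL2 for stationary rewards [13].

### 6.3 Linear Mixture MDPs

Suppose $Q_\theta(s'|x)=\langle\phi(s'|x),\theta\rangle$ for known features $\phi\in\mathbb R^r$ and $\|\theta\|_2\le R$, where $R\ge1$. Assume that $\phi_f(x)=\sum_{s'}\phi(s'|x)f(s')$ has norm at most one for every $[0,1]$-valued $f$.

**Corollary 2.** For any class of such kernels satisfying Assumption 1,
$$\mathrm{Regret}(T)=\tilde O\big(\sqrt{HT\log|\Pi|}+Hr\sqrt T\big),$$
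with no further dependence on $S$ or $A$.

*Proof.* We have $\Delta(Q_\theta,Q_{\theta'};x)=\max_f\langle\phi_f(x),\theta-\theta'\rangle\le\|\theta-\theta'\|_2$. A maximal $T^{-2}$-separated set of parameters therefore gives $\log|\mathcal P|\le r\log(1+2RT^2)$.

To verify (1), write $P=Q_\theta$ and $Q_t=Q_{\theta_t}$. Let $\psi_t=\phi_f(x_t)$ attain $\Delta(Q_t,P;x_t)$, and set
$$\Sigma_t=I/(4R^2)+\sum_{u<t}\psi_u\psi_u^\top.$$
The hypothesis of (1) gives $\|\theta_t-\theta\|_{\Sigma_t}^2\le1+b\le2b$. Hence
$$\Delta(Q_t,P;x_t)^2\le2b\min\{1,\|\psi_t\|^2_{\Sigma_t^{-1}}\}.$$
By the elliptical potential lemma [20, Lemma 11], these minima sum to at most $2r\log(1+4R^2T)$. So $d=4r\log(1+4R^2T)$ is valid, and Theorem 1 applies. ∎

## 7 Conclusion

With full information, an unknown communicating MDP with a waiting state can be controlled against adversarial losses with $\tilde O(\sqrt T)$ regret, without resets or mixing. The proof separates a rarely changed adversarial choice from a continually learned model. A coupling that is exact under the Bayesian mixture connects the two. We have not determined the optimal dependence on $S$, $A$ and $D$, and the algorithm needs a bound on the recovery parameters. Whether the same rate is attainable in polynomial time is left open.

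## Appendix

### Proof of Lemma 1

Write $\Delta_t=\Delta(P,\bar P_t;x_t)$ and $h_t=\sum_{s'}\sqrt{P(s'|x_t)\bar P_t(s'|x_t)}$. Le Cam's inequality gives $\Delta_t^2\le1-h_t^2$, so $h_t\le e^{-\Delta_t^2/2}$. Taking conditional expectations one step at a time yields
$$\mathbb E\prod_t\sqrt{\frac{\bar P_t(s_{t+1}|x_t)}{P(s_{t+1}|x_t)}}\;e^{\Delta_t^2/2}\le1.$$
By Bayes' rule, $\prod_t\bar P_t(s_{t+1}|x_t)$ is the average likelihood over $\mathcal P$. It is therefore at least $|\mathcal P|^{-1}\prod_tP(s_{t+1}|x_t)$. Hence $\mathbb E\exp(\frac12\sum_t\Delta_t^2)\le\sqrt{|\mathcal P|}$, and Markov's inequality completes the proof. ∎

### Proof of Lemma 2

*General rule.* Work on the event of Lemma 1. Then $P$ is never removed, so no purge is skipped. Every $Q\in\mathcal Q_t$ has $\mathrm{err}_t(Q)\le2\beta$, and thus
$$\sum_{u<t}\Delta(Q,P;x_u)^2\le2\,\mathrm{err}_t(Q)+2\,\mathrm{err}_t(P)\le6\beta. \tag{2}$$
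Apply (1) to the models that maximize $\Delta(P,Q;x_t)$ over $\mathcal Q_t$. Cauchy–Schwarz then gives $B=\sqrt{6d\beta T}$.

Suppose purges occur after steps $t_1<\dots<t_{K'}$, and put $t_0=0$. Let $Q^{(j)}$ be a model that triggers purge $j$. Its error was at most $\beta$ after step $t_{j-1}$ and exceeds $2\beta$ after step $t_j$.

Set $Q_t=Q^{(j)}$ for $t_{j-1}<t\le t_j$. Then $Q_t\in\mathcal Q_t$, so (1) and (2) give
$$K'\beta\le\sum_{t\le t_{K'}}\Delta(Q_t,\bar P_t;x_t)^2\le2\cdot6d\beta+2\beta.$$
Therefore $K'\le14d$.

*Tabular rule.* Each pair causes at most $1+\log_2T$ purges. The successive transitions from a fixed pair can be realized as an i.i.d. sequence. The empirical law of the first $i$ has expected distance at most $\frac12\sqrt{S/i}$ from the truth.

By McDiarmid's inequality, the distance exceeds its mean by more than $\sqrt{\log(SAT^2)/(2i)}$ with probability at most $1/(SAT^2)$. The two terms sum to at most $\sqrt{\kappa/i}$. A union bound shows that $P$ is never removed, with probability at least $1-1/T$.

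On this event, if $x_t$ has been visited $j\ge1$ times before, every $Q\in\mathcal Q_t$ has $\Delta(P,Q;x_t)\le2\sqrt{2\kappa/j}$. First visits contribute at most $\min\{SA,T\}\le\sqrt{SAT}$. Summing over visits and pairs gives at most $(1+4\sqrt{2\kappa})\sqrt{SAT}\le7\sqrt{\kappa SAT}$. ∎

### Proof of Lemma 3

Under $\bar{\mathbb P}$, the real kernel is drawn uniformly from $\mathcal P$. The learner's randomization uses only its observations. Thus the posterior of the kernel given $(\mathcal F_k,G^k)$ is the posterior $\rho$ in line 3, and the real block path has conditional law $\mu_k$.

By Proposition 3, the new block of $e_k$ has the correct conditional law for its policy and model. The other shadows are extended independently with their correct laws. So, given $(\mathcal F_k,G^k)$, the new blocks of all shadows have a product law that depends only on the shadows' histories. In particular, this law does not depend on which shadow is followed.

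Apply this to blocks $k,k+1,\dots,n$ in turn. The law of the shadows' future given $(\mathcal F_k,G^k)$ depends only on their past. Since $G^k$ is independent of $\mathcal F_k$, it is independent of $(\mathcal F_k,Z)$. Taking $k=1$ shows that the shadows are independent runs with the correct laws.

The last claim follows from $\mathbb P_P\le|\mathcal P|\,\bar{\mathbb P}$. ∎

### Proof of Lemma 4

We show that each claim fails with $\bar{\mathbb P}$-probability at most $e^{-\Lambda}$. Lemma 3 then gives the result.

*Claim 1.* The $N$ shadows $(\pi^*,P,i)$ have independent nonnegative total losses, with mean at most $V(\pi^*)\le T$. By Markov's inequality, each exceeds $V(\pi^*)+1$ with probability at most $1-1/(T+1)$. All of them do so with probability at most $e^{-N/(T+1)}\le e^{-\Lambda}$.

*Setup for claims 2 and 3.* Let $\mathcal G_u=\sigma(\mathcal F_u,Z)$. Consider an epoch opened at block $u$, with set $C$. For $u\le k\le n+1$, define
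$$M_k=\max_{e\in C}\{G^u(e)-\eta c_{<k}(e)\},\qquad W_k(C)=\log\sum_{e\in C}e^{-\eta c_{<k}(e)}.$$
Let $\tilde e_k$ attain $M_k$. These definitions ignore when the epoch actually closes, and $e_k=\tilde e_k$ while it lasts. All these quantities are $\mathcal G_{u+1}$-measurable.

Conditional on $\mathcal G_u$, the set $C$ and all shadow losses are fixed, and $G^u$ consists of independent Gumbel variables by Lemma 3. Two standard facts follow. Each $g_k=M_k-W_k(C)$ is standard Gumbel. Also, the maximizer is $e$ with probability proportional to $w_e=e^{-\eta c_{<k}(e)}$.

*Claim 2.* The probability that $e$ leads at block $k$ by more than $\eta$ is
$$\frac{e^{-\eta}w_e}{e^{-\eta}w_e+\sum_{e'\ne e}w_{e'}}\ge e^{-\eta}\frac{w_e}{\sum_{e'}w_{e'}}.$$
Such a leader is still the leader at block $k+1$. Summing over $e$ gives $\bar{\mathbb P}(\tilde e_{k+1}\ne\tilde e_k\mid\mathcal G_u)\le\eta$.

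Put $\tau=\lfloor1/(2\eta^2)\rfloor\ge1/(4\eta^2)$. Call the epoch *unlucky* if $\tilde e_{k+1}\ne\tilde e_k$ for at least $m$ indices $k\le n$ in $[u,u+\tau)$. By Markov's inequality, this has conditional probability at most $\eta\tau/m\le1/2$.

Let $U$ count the unlucky epochs. Any other epoch contains a purge, or is the last one, or lasts at least $\tau$ blocks. Hence
$$J-U\le K'+1+4\eta^2n.$$

Assign a factor $3/2$ to a block that opens an unlucky epoch, $1/2$ to a block that opens any other epoch, and $1$ to all remaining blocks. Each factor has conditional mean at most one given $\mathcal G_u$, so their product has mean at most one. Except with probability $e^{-\Lambda}$,
$$U\log(3/2)\le(J-U)\log2+\Lambda.$$
This implies $J\le3(J-U)+3\Lambda$, which proves the claim.

*Claim 3.* By definition, $M_{k+1}\le M_k-\eta c_k(\tilde e_{k+1})$. Suppose the epoch occupies blocks $u,\dots,v$. At most $m$ of these indices have $\tilde e_{k+1}\ne\tilde e_k$, so
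$$\sum_{k=u}^vc_k(e_k)\le m+\frac{M_u-M_{v+1}}\eta\le m+\frac{W_u(C)-W_{v+1}(C)+\Gamma_u}\eta, \tag{3}$$
where $\Gamma_u=g_u+\max_{u\le k\le n+1}(-g_k)$.

A standard Gumbel variable $g$ has $\mathbb Ee^{g/2}<2$ and $\mathbb Ee^{-g}=1$. Cauchy–Schwarz and Jensen's inequality give
$$\bar{\mathbb E}\big[e^{\Gamma_u/4}\mid\mathcal G_u\big]\le\sqrt2\,\Big(\sum_k\bar{\mathbb E}[e^{-g_k}\mid\mathcal G_u]\Big)^{1/4}\le(4n+4)^{1/4}.$$
The product over epochs of $e^{\Gamma_u/4}(4n+4)^{-1/4}$ therefore has mean at most one. Except with probability $e^{-\Lambda}$, the $\Gamma_u$ sum to at most $J\log(4n+4)+4\Lambda$.

The sets $C$ shrink from epoch to epoch, and shrinking $C$ can only decrease $W_k(C)$. So, for any $e$ in the last set, the $W$ terms in (3) sum to at most
$$W_1(\mathcal E)-W_{n+1}(C_{\rm last})\le\log|\mathcal E|+\eta c_{<n+1}(e).$$
Summing (3) over epochs and using $m\le2/\eta$ proves the claim. ∎

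### Proof of Theorem 1

If $\Psi>n/4$, then $T\le2Ln\le4H\sqrt{n\Psi}$, and the result follows from (7) below. We may therefore assume $\eta=\sqrt{\Psi/n}$. All expectations are now under the true kernel.

*Step 1: Following the shadow.* Let $Q_k$ be the model of $e_k$, and set
$$\epsilon_k=\|P^{\sigma_k}-\mu_k\|+\|\mu_k-Q_k^{\sigma_k}\|.$$
Let $I_k$ indicate that the real system is not aligned with $e_k$ at the start of block $k$. Let $X$ count the indices $k$ with $e_{k+1}\ne e_k$.

We have $I_1=0$. Proposition 3 gives
$$\mathbb EI_{k+1}\le(1-p)\,\mathbb EI_k+\mathbb E\epsilon_k+\Pr(e_{k+1}\ne e_k).$$
Summing over $k$ yields $p\sum_k\mathbb EI_k\le\mathbb E[X+\sum_k\epsilon_k]$.

The real block path differs from the shadow's with probability at most $\mathbb EI_k+\mathbb E\epsilon_k$. When the paths agree, so do their losses. When they differ, the real loss is at most $L$. Including the steps after block $n$,
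$$\mathbb E\sum_t\ell_t(x_t)\le L+L\,\mathbb E\sum_kc_k(e_k)+2H\,\mathbb E\Big[X+\sum_k\epsilon_k\Big]. \tag{4}$$

*Step 2: Bounding the model error.* By the triangle inequality,
$$\epsilon_k\le2\|P^{\sigma_k}-\mu_k\|+\|P^{\sigma_k}-Q_k^{\sigma_k}\|.$$
To bound each distance, condition on $(\mathcal F_k,G^k)$. Couple the two paths step by step, using the same actions and maximally coupled transitions until they first disagree. The probability that both paths share a given prefix is at most that prefix's probability under $P^{\sigma_k}$.

Under $\mu_k$, the conditional transition at step $t$ is $\bar P_t$. The first distance is thus at most the conditional expectation of $\sum_t\Delta(P,\bar P_t;x_t)$ over the block.

For the second distance, consider the step $t$ of the first disagreement. Either $Q_k\in\mathcal Q_t$, or the common prefix contains a purge during this block. Summing over blocks gives
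$$\mathbb E\sum_k\epsilon_k\le\mathbb E\Big[2\sum_t\Delta(P,\bar P_t;x_t)+\sum_t\max_{Q\in\mathcal Q_t}\Delta(P,Q;x_t)+K'\Big]. \tag{5}$$

*Step 3: Combining the bounds.* Lemma 1, Lemma 4 and the accuracy of the screening rule hold together with probability at least $1-5/T$. Off this event, $X$, the shadow losses and the bracket in (5) are all $O(T)$. The total contribution to (4) is then $O(H)$.

On this event, the bracket in (5) is at most $2\sqrt{\beta T}+B+K$. Lemma 4 gives $J=O(\Psi)$, and hence $X\le Jm=O(\sqrt{n\Psi})$.

Since $P$ is never removed, the shadow from claim 1 of Lemma 4 belongs to the last set $C$. Also,
$$\log|\mathcal E|=\log|\Pi|+O(\Lambda)=O(\Psi/p).$$
Claim 3 of Lemma 4 therefore gives
$$L\sum_kc_k(e_k)\le V(\pi^*)+1+O\big(H\log T\,\sqrt{n\Psi}\big).$$
Substituting into (4),
$$\mathrm{Regret}(T)=O\Big(H\log T\,\sqrt{n\Psi}+H\big(\sqrt{\beta T}+B+K\big)\Big). \tag{6}$$

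Finally, $H^2np\le HT$, so
$$H\sqrt{n\Psi}\le\sqrt{HT\log|\Pi|}+H\sqrt{(K+\Lambda)T}. \tag{7}$$
Together with $\beta\le2\Lambda$ and $K\le\sqrt{KT}$, (6) and (7) prove the first bound. The second follows by inserting the values of $K$ and $B$ for the general rule from Lemma 2. ∎
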